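# An index theorem for the absolutely continuous spectrum of non-commuting tuples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x$ be a $d$-tuple, $d\ge2$, either of free Haar unitaries or of self-adjoint operators with Lipschitz conjugate variables, such as a semicircular or $q$-Gaussian system. Each representation of the C\*-algebra of $\mathbf x$ has a part which is normal with respect to the trace, and this part has a multiplicity. We prove that if a Fredholm operator $J$ intertwines the generators in two such representations modulo the trace class, then the multiplicities differ by $(d-1)\operatorname{ind}J$. The singular parts are arbitrary. If only the first tuple represents the C\*-algebra, the formula holds with a finite non-negative correction.

Index zero gives a two-sided Kato–Rosenblum theorem for all representations of the C\*-algebra. Non-zero index gives an effect which is absent in one variable. In the self-adjoint case, passing from a state on the C\*-algebra to its Boolean cumulants creates absolutely continuous spectrum of multiplicity at least $d-1$, even if the state is purely singular. The main tool is a Fatou theorem for Cauchy transforms of such states.

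## 1. Introduction

In 1957, Kato [Kat57] and Rosenblum [Ros57] proved that a trace class perturbation does not change the absolutely continuous part of a self-adjoint operator. A basic instance comes from continued fractions. Deleting the first row and column of the Jacobi matrix of a measure $\mu$ gives the Jacobi matrix of a measure $\nu$, and their Cauchy transforms satisfy
$$G_\mu(z)=\frac1{z-\beta-\gamma G_\nu(z)}.$$
The absolutely continuous parts of $\mu$ and $\nu$ are equivalent. In particular, if $\mu$ is singular, so is $\nu$. The moments of $\gamma\nu$ are the Boolean cumulants of $\mu$ of order at least two.

Anshelevich [Ans09] extended the continued fraction and the operator model for Boolean cumulants to states in $d$ non-commuting variables with monic orthogonal polynomials. Those results concern formal power series. Here we study the corresponding spectral problem.

The role of Lebesgue measure is played by a reference tuple $\mathbf x$ generating a II$_1$ factor $M$. We assume that $d\ge 2$, and that $\mathbf x$ either has Lipschitz conjugate variables or consists of the generators of the free group (Definition 1). A tuple $\mathbf X$ is *tempered* if it defines a representation of $C^*(\mathbf x)$. This replaces the condition that a measure is supported in a given interval. The *absolutely continuous part* of $\mathbf X$ is its largest summand which extends normally to $M$. Its von Neumann dimension is denoted by $m(\mathbf X)$.

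Our main result, Theorem 2, says that if $\mathbf X$ and $\mathbf X'$ are tempered, $J$ is Fredholm, and all $X_j'J-JX_j$ are trace class, then
$$m(\mathbf X')=m(\mathbf X)+(d-1)\operatorname{ind}J. \tag{1}$$
If only $\mathbf X$ is tempered, the right-hand side acquires a finite non-negative term which depends on $\mathbf X'$ alone.

For example, two tempered unitary representations of the free group whose generators differ by trace class operators contain the regular representation with the same multiplicity. By Voiculescu's theorem [Voi76], any two non-zero tempered representations are equivalent modulo the compacts. The one-variable theorem does not detect $m$ either, since a generator has Lebesgue spectrum of infinite multiplicity in every multiple of the regular representation.

The index term is invisible when $d=1$. For $d\ge2$ it shows that the compression of a tempered self-adjoint tuple to *any* closed hyperplane contains $d-1$ copies of $\mathbf x$ as a direct summand. This holds even if the tuple is irreducible. So removing one level from the continued fraction of a tempered state always produces absolutely continuous spectrum.

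For commuting tuples, invariance of the absolutely continuous part was developed by Voiculescu; see [Voi18] and, for unbounded tuples, [BV26]. The closest non-commutative results we know concern particular operators. The Julg–Valette operator [JV84] has index one and intertwines the regular representation with $d$ copies of itself modulo finite rank, in agreement with (1). Pytlik and Szwarc [PS86] analyzed a family of finite rank perturbations of the regular representation. Ricard [Ric06] determined the von Neumann algebras of the $t$-Gaussians, whose laws are rescaled Boolean powers of the semicircular law. The same notion of absolute continuity appears in Austin's Szegő theory on free groups [Aus25]. Jury and Martin [JM22] proved a Fatou theorem for a different notion, relative to the vacuum state on the free disk system.

We follow the stationary method of Friedrichs [Fri38], so we need to solve the equations $WX_j-x_jW=C_j$ with trace class $C_j$. These are $d$ equations for one unknown, and for general $\mathbf X$ they have no solution. We show that they can be solved for every tempered $\mathbf X$, however singular, if $W$ may take values in the operators affiliated with $M$. This rests on a version of Kolmogorov's inequality [Kol25] for Voiculescu's dual operators [Voi98]. Its algebraic input is a pair of Cotlar identities, which for free groups are due to Mei and Ricard [MR17]; see also [GPX22].

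Section 2 contains the definitions and a lemma on dimensions. The Fatou theorem is proved in Section 3 and the index theorem in Section 4. Section 5 treats Boolean cumulants and continued fractions, and gives examples on the necessity of the hypotheses.

## 2. Preliminaries

Throughout, $d\ge2$. Hilbert spaces are separable, and inner products are linear in the first variable. The operators in a tuple are bounded.

**2.1. Reference tuples.** Let $\mathbf x=(x_1,\dots,x_d)$ generate a von Neumann algebra $M$ with a faithful normal tracial state $\tau$. Let $\mathcal P$ be the unital \*-algebra generated by $\mathbf x$, and $C^*(\mathbf x)$ its norm closure. They act on $L^2(M)$ by left multiplication. We write $\rho(c)u=uc$.

**Definition 1.** We call $\mathbf x$ a *reference tuple* in either of the following cases.

*Unitary case.* $\mathbf x$ consists of the standard generators of the free group factor $L(\mathbb F_d)$.

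*Self-adjoint case.* The $x_j$ are self-adjoint. There is a tracial von Neumann algebra $(\widetilde M,\tau)\supset M$ generated by $\mathbf x$ and a unital \*-subalgebra $B$, with $B,x_1,\dots,x_d$ algebraically free, such that the following holds. Put $\mathcal A=B\langle\mathbf x\rangle$, and let $\partial_j:\mathcal A\to\mathcal A\otimes\mathcal A$ be the derivation with $\partial_jB=0$ and $\partial_jx_i=\delta_{ij}1\otimes1$. For each $j$ there is $s_j\in\widetilde M$ with
$$\tau(s_jp)=(\tau\otimes\tau)(\partial_jp),\qquad p\in\mathcal A.$$
Moreover, $s_j$ lies in the domain of the $L^2$-closure $\bar\partial_j$, and $\bar\partial_js_j$ belongs to $\widetilde M\bar\otimes\widetilde M$ or to $\widetilde M\bar\otimes\widetilde M^{op}$.

Closability of $\partial_j$ follows from the existence of $s_j$ [Voi98]. For $B=\mathbb C$, so does algebraic freeness [MSW17].

**Remark 1.** The choice $B=\mathbb C$ covers Dabrowski's Lipschitz conjugate variables [Dab14]. Examples are semicircular systems, bounded free Gibbs laws with polynomial potentials, and $q$-Gaussians with $-1<q<1$ [MS23]. Another example is $\mathbf b+t\mathbf S$, where $t>0$, $\mathbf b$ is any tracial self-adjoint tuple, and $\mathbf S$ is a semicircular system free from it. Here $B$ is generated by $\mathbf b$, and $s_j=S_j/t$.

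We fix a reference tuple for the rest of the paper. The algebra $M$ is a II$_1$ factor. In the self-adjoint case this follows from [Dab10], since $\mathbf x$ has finite free Fisher information.

**2.2. Rows, columns and dimension.** Let $N=B(\ell^2)\bar\otimes M$. We write $\operatorname{Tr}$ for the unnormalized trace on $N$, and on all matrix algebras over $M$ or $\widetilde M$. Let $\widetilde N$ be the algebra of $\operatorname{Tr}$-measurable operators [FK86]. Call $T\in\widetilde N$ *compact* if $\operatorname{Tr}1_{(\lambda,\infty)}(|T|)<\infty$ for all $\lambda>0$. The compact elements form an ideal containing $L^2(N)$.

Let $\mathcal U$ be the algebra of operators affiliated with $M$. Let $\mathrm{Row}$ be the Hilbert space of square summable rows with entries in $L^2(M)$. It contains $\ell^2$ as the scalar rows. Let $\mathrm{Col}=\widetilde Ne_{11}$ be the right $\mathcal U$-module of measurable columns, and put $\mathrm{Col}(e)=e\,\mathrm{Col}$ for a projection $e\in N$. Every $\zeta\in\mathrm{Col}$ has the form $zc$, where $z$ is a bounded column and $c=1+|\zeta|$ is invertible in $\mathcal U$.

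We use Lück's dimension for arbitrary $\mathcal U$-modules [Lüc02, Chapters 6 and 8]. It is additive on short exact sequences, and $\dim\mathrm{Col}(e)=\operatorname{Tr}e$. The next lemma is a form of the stability of the index.

**Lemma 1.** *Let $e,f\in N$ be projections. Let $T_0\in fNe$ be a partial isometry with $\operatorname{Tr}(f-T_0T_0^*)<\infty$, and let $T_1\in f\widetilde Ne$ be compact. Then $T=T_0+T_1:\mathrm{Col}(e)\to\mathrm{Col}(f)$ has finite-dimensional cokernel, and*
$$\dim\ker T+\operatorname{Tr}(f-T_0T_0^*)=\operatorname{Tr}(e-T_0^*T_0)+\dim\operatorname{coker}T.$$

*Proof.* The projection $g=(f-T_0T_0^*)\vee1_{(1/2,\infty)}(|T_1^*|)$ has finite trace. Put $A=(f-g)T_0$ and $T_2=(f-g)T_1$. Then $AA^*=f-g$ and $\|T_2\|\le1/2$. So $e+A^*T_2$ has an inverse $R\in eNe$, and $(f-g)TR=A$.

Hence $TR$ maps $\mathrm{Col}(e-A^*A)$ into $\mathrm{Col}(g)$ and induces a bijection of the quotients. Its kernel and cokernel are those of this restriction. Finally,
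$$\operatorname{Tr}(e-A^*A)=\operatorname{Tr}(e-T_0^*T_0)+\operatorname{Tr}g-\operatorname{Tr}(f-T_0T_0^*),$$
and the formula follows from additivity. ∎

**2.3. The absolutely continuous part.** A tuple $\mathbf X$ on $\mathcal H$ is *admissible* if it is self-adjoint in the self-adjoint case, and unitary in the unitary case. It is *tempered* if $x_j\mapsto X_j$ extends to a unital representation of $C^*(\mathbf x)$.

For admissible $\mathbf X$, let $\mathcal H_{ac}$ be the largest reducing subspace on which this assignment extends to a normal representation of $M$. There are a projection $e\in N$ and an intertwining partial isometry $V:\mathcal H\to\mathrm{Row}$ with initial space $\mathcal H_{ac}$ and range $\mathrm{Row}\cdot e$. The number
$$m(\mathbf X)=\operatorname{Tr}e\in[0,\infty]$$
determines $\mathbf X|_{\mathcal H_{ac}}$ up to unitary equivalence. If it is zero, $\mathbf X$ is *singular*.

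By polar decomposition, a bounded intertwiner $\mathcal H\to L^2(M)$ vanishes on $\mathcal H_{ac}^\perp$. It is therefore of the form $u\mapsto(Vu)z$ for a unique bounded $z\in\mathrm{Col}(e)$.

## 3. Cauchy transforms

In this section $j$ is fixed. In the unitary case, put $\widetilde M=M$ and $\mathcal A=\mathcal P$. The letter $C$ denotes constants depending only on the data in Definition 1.

**3.1. Dual operators.** In the self-adjoint case, let $Y=(\mathrm{id}\otimes\tau)\partial_j$. In the unitary case, let $Y$ be the orthogonal projection onto the span of the reduced words whose last letter is $x_j$. For an operator $T$ on $L^2(\widetilde M)$, write $T'u=(T(u^*))^*$.

**Lemma 2.** *The operator $Y$ is bounded on $L^2(\widetilde M)$. Put $H=Y^*$.*

*(a) $Y1=0$, the element $Yx_j$ is unitary, and for some unitary $c\in M$,*
$$H(x_iu)=x_iHu+\delta_{ij}\tau(u)c.$$

*(b) $H$ commutes with $H'$. For $p,q\in\mathcal A$, the elements $Hp$, $H'p$ and $H'(pHq)$ belong to $\widetilde M$.*

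*(c) For $u\in L^2(\widetilde M)$ and $f,p,q\in\mathcal A$,*
$$H\big((Yu)f\big)=(Yu)(Hf)+H(uH'f)-u\,HH'f+R_1, \tag{2}$$
$$HH'(pq)=H\big((H'p)q\big)+H'(pHq)-(H'p)(Hq)+R_2. \tag{3}$$
*In the self-adjoint case, $R_1=0$ and $R_2=R(pq)$, where $R(f)=(\mathrm{id}\otimes\tau(\,\cdot\,f))(\bar\partial_js_j)$. In the unitary case, $R_1=(Yu)\tau(f)$ and $R_2=\tau\big((H'p)(Hq)\big)$.*

*Proof.* Consider first the self-adjoint case. Write $s=s_j$, which is self-adjoint, and $\partial=\partial_j$. We have $Y'=(\tau\otimes\mathrm{id})\partial$ and
$$Y(pq)=pYq+(\mathrm{id}\otimes\tau(\,\cdot\,q))(\partial p). \tag{4}$$
Applying $\tau$ shows that $Hp=ps-Yp$ is a formal adjoint of $Y$ on $\mathcal A$. This gives (a) on $\mathcal A$, with $c=-1$.

Since $\tau(Hp)=0$, part (a) and commutation with $B$ give $\langle H(rp),Hq\rangle=\langle Hp,H(r^*q)\rangle$ for all $r\in\mathcal A$. As in [Dab10], it follows that
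$$\|Hp\|_2^2=\langle H(p^*p),s\rangle=\langle p^*p,(\mathrm{id}\otimes\tau)\bar\partial s\rangle\le\|\bar\partial s\|\,\|p\|_2^2.$$
So $H$ and $Y$ are bounded. Coassociativity of $\partial$ shows that $Y$ commutes with $Y'$. Hence $H$ commutes with $H'$.

Let $Pu=\tau(u)1$. Then $[Y,x_i]=\delta_{ij}P=-[H,x_i]$, and
$$H\rho(f)P=\rho(Hf)P,\qquad P\rho(f)Y=P\rho(H'f).$$
Therefore the bounded operator $H\rho(f)Y-\rho(Hf)Y-H\rho(H'f)$ commutes with $\mathcal A$. It is right multiplication by its value at $1$, which is $-HH'f$. This proves (2), and shows that $HH'f\in\widetilde M$. Since $pHq\in H(pq)+\mathcal A$, part (b) follows.

For (3), put
$$\Delta=\rho(Hq)-H\rho(q)=Y\rho(q)-\rho(Yq).$$
By (4) and coassociativity, $\Delta$ commutes with $Y'$. Since $H'u=su-Y'u$,
$$\Delta H'p-H'\Delta p=\Delta(sp)-s\Delta p=Y(spq)-sY(pq)=R(pq).$$
The last equality follows from (4) by approximating $s$ in the graph norm of $\bar\partial$. Expanding the left-hand side gives (3).

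In the unitary case, let $\chi$ be the indicator of the words ending in $x_j$, and $\chi'(w)=\chi(w^{-1})$. The operators $H=Y$ and $H'$ multiply $w$ by $\chi(w)$ and $\chi'(w)$. Parts (a) and (b) are immediate, with $c=x_j$. For reduced words $v,w$, the error terms in (2) and (3) are $vw$ times
$$\big(\chi(vw)-\chi(w)\big)\big(\chi(v)-\chi'(w)\big)\quad\text{and}\quad\big(\chi(vw)-\chi(w)\big)\big(\chi'(vw)-\chi'(v)\big),$$
respectively. If $\chi(vw)\ne\chi(w)$, then $w$ cancels completely in $vw$. So the first product vanishes unless $w=1$, and then it equals $\chi(v)$. The second vanishes unless $vw=1$, and then it equals $\chi'(v)\chi(w)$. ∎

We now apply $Y,H,H',R$ and $\tau$ entrywise to $n\times n$ matrices. The identities (2) and (3) remain valid, since they preserve the order of the factors. In the self-adjoint case,
$$\|R(f)\|_1\le\|\bar\partial_js_j\|\,\|f\|_1 \tag{5}$$
for every $n$. To see this, represent $\bar\partial_js_j$ on $L^2\otimes L^2$ with its second leg acting on the left. Its first leg acts on the left or on the right, according to which tensor product contains it. The map dual to $R$ sends $b$ to the compression of $(b\otimes1)\bar\partial_js_j$ to $1\otimes L^2$. This map has completely bounded norm at most $\|\bar\partial_js_j\|$, which gives (5).

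**3.2. A Kolmogorov inequality.** One proof of Kolmogorov's inequality uses an analytic function with positive real part. We use an accretive operator in its place. No constant below depends on $n$.

Fix $\Xi\in M_n(\mathcal A)$. Put $\kappa=\|\Xi\|_2^2$ and $\Lambda=H'\Xi$, and define an operator on $L^2(M_n(\widetilde M))$ by
$$Lu=(Yu)\Xi-u\Lambda.$$

**Lemma 3.** *There are $g_0,g_1\in M_n(\widetilde M)$ such that the operator $Fu=ug_0+(Yu)g_1$ satisfies*
$$\|Lu\|_2^2\le2\operatorname{Re}\langle Fu,u\rangle,\qquad\operatorname{Re}\langle Fu,v-u\rangle\le C\kappa$$
*for all $u$, and for $v=1_n$ and $v=x_j1_n$.*

*Proof.* Put $f=\Xi\Xi^*$ and $k=HH'f$, so that $k=k^*$. Define
$$g_1=Hf-\Xi\Lambda^*,\qquad Eu=(Yu)g_1-uH'g_1.$$
Both coefficients of $E$ are bounded, by Lemma 2(b). Pairing (2) with $u$ gives
$$\|(Yu)\Xi\|_2^2=2\operatorname{Re}\langle(Yu)(Hf),u\rangle-\langle uk,u\rangle+\langle R_1,u\rangle.$$
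Identity (3), with $p=\Xi$ and $q=\Xi^*$, gives
$$H'g_1+(H'g_1)^*=k-\Lambda\Lambda^*+R_2.$$
Combining the two, we get
$$2\operatorname{Re}\langle Eu,u\rangle=\|Lu\|_2^2-\langle R_1,u\rangle-\langle uR_2,u\rangle\ge\|Lu\|_2^2-\langle u\mu,u\rangle. \tag{6}$$
Here $\mu=|R(f)|$ in the self-adjoint case. In the unitary case $\mu=\tau(f)+\tau(\Lambda\Lambda^*)$, and we use that the projection $Y$ commutes with right multiplication by scalar matrices. By (5) and the bound $\|\Lambda\|_2\le\|Y\|\|\Xi\|_2$, we have $\operatorname{Tr}\mu\le C\kappa$ in both cases.

Next, $E^*v=H(vg_1^*)-vH(g_1^*)$. So $E^*1_n=0$ and $E^*(x_j1_n)=c\,\theta^*$, where $\theta=\tau(g_1)$. Since $Y1=0$, we have $\tau(Hf)=0$. Thus $\theta=-\tau(\Xi\Lambda^*)$, and $\|\theta\|_1\le C\kappa$.

Put $\nu=\mu+|\theta^*|$ and $F=E+\rho(\nu)$, that is, $g_0=\nu-H'g_1$. By (6),
$$2\operatorname{Re}\langle Fu,u\rangle\ge\|Lu\|_2^2+\|u\nu^{1/2}\|_2^2.$$
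For both choices of $v$, the Cauchy–Schwarz inequality gives
$$|\langle Fu,v\rangle|\le|\operatorname{Tr}(c^*u\theta)|+|\langle u\nu,v\rangle|\le C\kappa^{1/2}\|u\nu^{1/2}\|_2.$$
The second assertion follows by completing the square. ∎

**Proposition 1.** *Let $\Xi\in M_n(\mathcal P)$ and $\varepsilon>0$. There are a positive contraction $a\in M_n(M)$ and an operator $W$ on the space of rows $L^2(M)^n$ such that*
$$\operatorname{Tr}(1-a)\le\varepsilon,\qquad\|W\|^2\le C\|\Xi\|_2^2/\varepsilon,\qquad W(x_iu)-x_iWu=\delta_{ij}\,\tau(u\Xi^*)\,a.$$

*Proof.* We may assume $\kappa>0$. Let $t>0$, $v_0=1_n$ and $v_1=x_j1_n$. Since $F$ is accretive, we can define $u_i=(1+tF)^{-1}v_i$. By Lemma 3,
$$\|v_i-u_i\|_2^2=t\operatorname{Re}\langle Fu_i,v_i-u_i\rangle\le Ct\kappa.$$
The equations defining the $u_i$ can be written as
$$t\begin{pmatrix}u_0&Yu_0\\u_1&Yu_1\end{pmatrix}g=\begin{pmatrix}v_0-u_0\\v_1-u_1\end{pmatrix},\qquad g=\begin{pmatrix}g_0\\g_1\end{pmatrix}.$$
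Multiply on the left by the inverse of $\begin{pmatrix}1&0\\x_j&Yx_j\end{pmatrix}$. We obtain
$$(1-D)g=r/t,\qquad\|D\|_2^2+\|r\|_2^2\le Ct\kappa.$$

Let $p=1_{[0,1/2]}(|D|)$. Let $q$ be the infimum of $1_{[0,1]}(|r|)$ and the kernel projection of $(1-p)g$. Then
$$\operatorname{Tr}(1-q)\le\|r\|_2^2+4\|D\|_2^2\le Ct\kappa.$$
Also $gq=Dp\,gq+rq/t$, so $\|gq\|\le2/t$. For $u=uq$, Lemma 3 now gives
$$\|Lu\|_2^2\le2\operatorname{Re}\langle(Fu)q,u\rangle\le(C/t)\|u\|_2^2.$$
Taking adjoints, the operator
$$\rho(q)L^*:\ u\mapsto\big(H(u\Xi^*)-u\Lambda^*\big)q$$
has squared norm at most $C/t$. It acts on each row separately. Its commutator with $x_i$ is $u\mapsto\delta_{ij}\tau(u\Xi^*)cq$.

Let $\mathbb E$ be the trace-preserving conditional expectation onto $M$. Take $a=\mathbb E(cqc^*)$, and let $W$ be the restriction of $\mathbb E\rho(c^*)\rho(q)L^*$ to $L^2(M)^n$. It remains to choose $t$ so that the bound on $\operatorname{Tr}(1-q)$ equals $\varepsilon$. ∎

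**Remark 2.** Since $Hf=g_1+\Xi\Lambda^*$, the proof shows that $\operatorname{Tr}1_{(\lambda,\infty)}(|Hf|)\le C\|f\|_1/\lambda$ for $f=\Xi\Xi^*$. By approximation and linearity this extends to all $f\in M_n(\mathcal A)$. So in the self-adjoint case, $(\mathrm{id}\otimes\tau)\partial_j=\rho(s_j)-H$ is of weak type $(1,1)$, uniformly in $n$.

**3.3. Tempered tuples.** The bounds in Proposition 1 involve only the total mass $\|\Xi\|_2^2$. They therefore survive the passage to singular states.

**Theorem 1.** *Let $\mathbf X$ be a tempered tuple on $\mathcal H$, and let $G:\mathcal H\to\ell^2$ be Hilbert–Schmidt. There are a bounded operator $W:\mathcal H\to\mathrm{Row}$ and a positive contraction $a\in N$ such that*
$$WX_iu-x_iWu=\delta_{ij}(Gu)a,\qquad u\in\mathcal H,\quad 1\le i\le d, \tag{7}$$
*and $\operatorname{Tr}1_{[0,\lambda)}(a)\le8\lambda$ for $0<\lambda\le1/4$. In particular, $a$ is invertible in $\widetilde N$.*

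In one variable, take $\mathcal H=L^2(\mu)$ and $Gu=\int u\,d\mu$. A solution of (7) is then $a(x)\int\frac{u(y)}{y-x}\,d\mu(y)$. So the theorem corresponds to the existence of boundary values of the Cauchy transform of an arbitrary measure.

*Proof.* Write $Gu=(\langle u,\xi_\alpha\rangle)_\alpha$ and $\kappa=\sum\|\xi_\alpha\|^2$. Let $\pi$ be the representation defined by $\mathbf X$. Fix $\varepsilon$ and $n$, and consider the positive functional
$$b\mapsto\sum_{\alpha,\beta\le n}\langle\pi(b_{\beta\alpha})\xi_\alpha,\xi_\beta\rangle$$
on $M_n(C^*(\mathbf x))$. It is a weak\* limit of normal positive functionals on $M_n(M)$ of norm at most $\kappa$. This is the only use of temperedness. So there are $\Xi^{(k)}\in M_n(\mathcal P)$ with $\|\Xi^{(k)}\|_2^2\le\kappa$ whose rows satisfy
$$\langle p\,\Xi^{(k)}_\alpha,\Xi^{(k)}_\beta\rangle\to\langle\pi(p)\xi_\alpha,\xi_\beta\rangle,\qquad p\in\mathcal P.$$

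Let $W^{(k)}$ and $a^{(k)}$ be given by Proposition 1. Taking weak limits along a free ultrafilter, define $a=\lim a^{(k)}$ and
$$W\Big(\sum_{\alpha\le n}\pi(p_\alpha)\xi_\alpha\Big)=\lim W^{(k)}\Big(\sum_{\alpha\le n}p_\alpha\Xi^{(k)}_\alpha\Big).$$
The norms of the arguments converge, so $W$ is well defined and $\|W\|^2\le C\kappa/\varepsilon$. Extend $W$ by zero on the orthogonal complement of the reducing subspace generated by $\xi_1,\dots,\xi_n$. Extend $a$ by the identity to an element of $N$. Then $\operatorname{Tr}(1-a)\le\varepsilon$, and (7) holds with $G$ truncated to its first $n$ coordinates.

Let $n\to\infty$ and take weak limits again. For $\varepsilon=2^{-l}$, lower semicontinuity of the trace gives a solution $(W_l,a_l)$ of (7) with
$$0\le a_l\le1,\qquad\operatorname{Tr}(1-a_l)\le2^{-l},\qquad\|W_l\|^2\le C\kappa2^l.$$
The sums $W=\sum_{l\ge1}2^{-l}W_l$ and $a=\sum_{l\ge1}2^{-l}a_l$ converge in norm and satisfy (7). Since $a\ge2^{-l}a_l$,
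$$\operatorname{Tr}1_{[0,2^{-l-1})}(a)\le\operatorname{Tr}1_{[0,1/2)}(a_l)\le2^{1-l}.$$
This implies the stated bound. ∎

## 4. The index theorem

**4.1. Deficiency.** Let $\mathcal L_\infty(\mathcal H)$ be the set of maps $\mathcal H\to\mathcal U$ of the form $u\mapsto(Wu)c$, where $W:\mathcal H\to L^2(M)$ is bounded and $c\in\mathcal U$. Define $\mathcal L_1(\mathcal H)$ in the same way, with $W$ trace class. Finitely many $c_i\in\mathcal U$ can be written as $b_ic$, with $b_i\in M$ and $c=(1+\sum c_i^*c_i)^{1/2}$. So both sets are right $\mathcal U$-modules, and $c$ can always be taken invertible.

**Definition 2.** For any tuple $\mathbf X$ on $\mathcal H$, put
$$\nabla_{\mathbf X}W=(WX_j-x_jW)_{j=1}^d.$$
Regard $\nabla_{\mathbf X}$ as a map into $\mathcal L_1(\mathcal H)^d$, defined on those $W\in\mathcal L_\infty(\mathcal H)$ which it sends there. The *deficiency* of $\mathbf X$ is $\operatorname{def}(\mathbf X)=\dim\operatorname{coker}\nabla_{\mathbf X}$.

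The kernel and cokernel respect direct sums and similarities. If $\mathbf X$ is admissible, then by Section 2.3 the kernel consists of the maps $u\mapsto(Vu)z$ with $z\in\mathrm{Col}(e)$. Thus
$$\dim\ker\nabla_{\mathbf X}=m(\mathbf X).$$

Suppose $\mathbf X$ acts on $\mathbb C^k$ and is admissible or zero. Then $\nabla_{\mathbf X}:\mathcal U^k\to\mathcal U^{dk}$ is injective, because $M$ is a II$_1$ factor and the $x_j$ have no common kernel. Hence
$$\operatorname{def}(\mathbf X)=(d-1)k. \tag{8}$$

**Theorem 2.** *Let $\mathbf x$ be a reference tuple, and let $\mathbf X$ be a tempered tuple on $\mathcal H$.*

*(a) $\nabla_{\mathbf X}$ is surjective, so $\operatorname{def}(\mathbf X)=0$.*

*(b) Let $\mathbf X'$ be an admissible tuple on $\mathcal H'$. Let $J:\mathcal H\to\mathcal H'$ be a Fredholm operator such that every $X'_jJ-JX_j$ is trace class. Then $\operatorname{def}(\mathbf X')<\infty$, and*
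$$m(\mathbf X')=m(\mathbf X)+(d-1)\operatorname{ind}J+\operatorname{def}(\mathbf X').$$

*In particular, (1) holds if $\mathbf X'$ is also tempered.*

*Proof.* (a) A trace class operator is a product of two Hilbert–Schmidt operators. So every element of $\mathcal L_1(\mathcal H)$ has the form $u\mapsto(Gu)\zeta$, with $G$ Hilbert–Schmidt and $\zeta\in\mathrm{Col}$. Let $W_j,a_j$ be given by Theorem 1 for $G$ and $j$. The map
$$u\mapsto(W_ju)\,a_j^{-1}\zeta \tag{9}$$
lies in $\mathcal L_\infty(\mathcal H)$. Its image under $\nabla_{\mathbf X}$ has the given element in position $j$, and zeros elsewhere.

(b) If $\mathcal H$ is finite-dimensional, it is zero by (a) and (8), and the assertion reduces to (8). So assume that $\mathcal H$ is infinite-dimensional.

Let $k=\dim_{\mathbb C}\ker J$ and $l=\dim_{\mathbb C}\ker J^*$. Choose an invertible finite rank perturbation $\widehat J:\mathcal H\oplus\mathbb C^l\to\mathcal H'\oplus\mathbb C^k$ of $J\oplus0$. Put
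$$\widehat{\mathbf X}=\mathbf X\oplus0,\qquad\mathbf Z=\widehat J^{-1}(\mathbf X'\oplus0)\widehat J=\widehat{\mathbf X}+\mathbf K.$$
The $K_j$ are trace class. By (8),
$$\dim\ker\nabla_{\mathbf Z}=m(\mathbf X'),\qquad\operatorname{def}(\mathbf Z)=\operatorname{def}(\mathbf X')+(d-1)k. \tag{10}$$

Choose an injective positive trace class operator $A$ on $\mathcal H$ which dominates the absolute value of each $K_j|_{\mathcal H}$. Identify $\mathcal H$ with $\ell^2$ and put $G=A^{1/2}$. Then $G$ is Hilbert–Schmidt with dense range, and $K_j|_{\mathcal H}=F_jG$ with $F_j$ Hilbert–Schmidt.

*Reduction to columns.* Let $\mathcal E\subset\mathcal L_1(\mathcal H\oplus\mathbb C^l)^d$ consist of the tuples whose restrictions to $\mathcal H$ have the form $u\mapsto(Gu)\zeta_j$, with $\zeta_j\in\mathrm{Col}$. The $\zeta_j$ are unique, and the restrictions to $\mathbb C^l$ are arbitrary. So
$$\mathcal E\cong\mathrm{Col}^d\oplus\mathcal U^{dl}.$$
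For every $W\in\mathcal L_\infty(\mathcal H\oplus\mathbb C^l)$, the tuple $(WK_j)_j$ belongs to $\mathcal E$. Its columns are $(WF_j\epsilon_\alpha)_\alpha$, where $(\epsilon_\alpha)$ is the standard basis of $\ell^2$.

Consequently $\nabla_{\mathbf Z}$ and $\nabla_{\widehat{\mathbf X}}$ have the same domain, and they agree modulo $\mathcal E$. Let $\mathcal D$ be the preimage of $\mathcal E$ under either map. By (a), the induced map from the domain modulo $\mathcal D$ to $\mathcal L_1^d/\mathcal E$ is bijective. So $\nabla_{\mathbf Z}$ has the same kernel and cokernel as its restriction $\mathcal D\to\mathcal E$.

*The restricted map.* Take $W_j,a_j$ from Theorem 1 for this $G$, and $V,e$ from Section 2.3. By (9) and the description of $\ker\nabla_{\mathbf X}$, the elements of $\mathcal D$ are exactly the maps
$$W(u\oplus v)=(Vu)z_0+\sum_j(W_ju)a_j^{-1}\zeta_j+vw,$$
with uniquely determined
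$$z=(z_0,\zeta_1,\dots,\zeta_d,w)\in\mathrm{Col}(e)\oplus\mathrm{Col}^d\oplus\mathcal U^l.$$
Write this as $Wy=\Phi(y)Dz$. Here $\Phi(u\oplus v)=(Vu,W_1u,\dots,W_du,v)$ is a bounded map into rows, and $D=\operatorname{diag}(e,a_1^{-1},\dots,a_d^{-1},1_l)$ is measurable.

Let $y_1,\dots,y_l$ be the standard basis of $\mathbb C^l$. The coordinates of $\nabla_{\mathbf Z}W$ in $\mathcal E$ are
$$\zeta_j+\big(\Phi(F_j\epsilon_\alpha)\big)_\alpha Dz\qquad\text{and}\qquad\big(\Phi(Z_jy_\gamma)-x_j\Phi(y_\gamma)\big)Dz. \tag{11}$$
The rows multiplying $Dz$ have square summable norms, because the $F_j$ are Hilbert–Schmidt. After relabelling the indices, they form an element of $L^2(N)$. So the restricted map is $T_0+T_1$, where $T_1$ is compact and $T_0z=(\zeta_1,\dots,\zeta_d,0)$.

By Lemma 1, $\operatorname{def}(\mathbf Z)$ is finite and
$$\dim\ker\nabla_{\mathbf Z}+dl=m(\mathbf X)+l+\operatorname{def}(\mathbf Z).$$
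Substituting (10) and $\operatorname{ind}J=k-l$ completes the proof. ∎

**4.2. Perturbations and compressions.**

**Corollary 1.** *Let $\mathbf X$ be tempered.*

*(a) If $\mathbf X'$ is admissible and all $X_j'-X_j$ are trace class, then the absolutely continuous part of $\mathbf X$ is unitarily equivalent to a summand of $\mathbf X'$. If $\mathbf X'$ is tempered, the two absolutely continuous parts are unitarily equivalent.*

*(b) In the self-adjoint case, every compression $\mathbf X'$ of $\mathbf X$ to a closed subspace of codimension $k<\infty$ satisfies $m(\mathbf X')\ge m(\mathbf X)+(d-1)k$.*

*Proof.* Take for $J$ the identity in (a), and the orthogonal projection onto the subspace in (b). ∎

A perturbation of a tempered tuple need not be tempered. Nevertheless, its deficiency usually vanishes.

**Proposition 2.** *Let $\mathbf X$ be tempered, and let $\mathbf K$ be any tuple of trace class operators. Then $\sum_{|t|\le r}\operatorname{def}(\mathbf X+t\mathbf K)<\infty$ for every $r>0$. In particular, in the self-adjoint case and for self-adjoint $\mathbf K$, the absolutely continuous parts of $\mathbf X$ and $\mathbf X+t\mathbf K$ are unitarily equivalent for all but countably many real $t$.*

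*Proof.* The derivation of (11) does not use admissibility of the perturbed tuple. With $l=0$, it reduces $\nabla_{\mathbf X+t\mathbf K}$ to a map $(z_0,\zeta)\mapsto\zeta+th\zeta+th_0z_0$. Here $h$ is the product of an element of $L^2(N)$ and $\operatorname{diag}(a_j^{-1})$. By Theorem 1, its generalized singular values [FK86] satisfy
$$\mu_\lambda(h)\le C_1\lambda^{-1/2}(1+\lambda^{-1})$$
for some $C_1$. Let $p_t$ be the kernel projection of $1+th$. Lemma 1 gives
$$\operatorname{def}(\mathbf X+t\mathbf K)\le\dim\operatorname{coker}(1+th)=\operatorname{Tr}p_t<\infty.$$

Take distinct non-zero $t_1,\dots,t_n$ of modulus at most $r$, and put $p=\bigvee p_{t_i}$. Eigenspaces are independent, so $\sigma=\operatorname{Tr}p$ equals $\sum\operatorname{Tr}p_{t_i}$. The operator $hp=php$ is triangular with respect to the projections $p_{t_1}\vee\dots\vee p_{t_i}$, with scalar diagonal blocks $-1/t_i$. For a triangular operator $T$ with $\log^+|T|$ integrable, the logarithm of the Fuglede–Kadison determinant is additive over the diagonal blocks [HS07, Proposition 2.24]. So if $\sigma>0$,
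$$-\log r\le\frac1\sigma\int_0^\sigma\log\mu_\lambda(hp)\,d\lambda\le\frac1\sigma\int_0^\sigma\log\big(C_1\lambda^{-1/2}(1+\lambda^{-1})\big)\,d\lambda.$$
The right-hand side tends to $-\infty$ as $\sigma\to\infty$. Hence $\sigma$ is bounded independently of the $t_i$. The last assertion follows from Theorem 2. ∎

## 5. Boolean theory

In this section $\mathbf x$ is a self-adjoint reference tuple.

**5.1. Boolean cumulants and continued fractions.** Let $\varphi$ be a state on $\mathbb C\langle\mathbf x\rangle$ with bounded GNS tuple $\mathbf X$ and cyclic vector $\xi$. Put $m(\varphi)=m(\mathbf X)$, and call $\varphi$ tempered if $\mathbf X$ is. The tempered states are exactly the states on $C^*(\mathbf x)$.

Multiplicity can be read off from densities. Suppose vectors $\xi_1,\dots,\xi_n$ generate the space of a self-adjoint tuple, and let $v$ be the matrix with rows $V\xi_\alpha$. The absolutely continuous part of their joint matrix of functionals has density $vv^*\in M_n(L^1(M))$. The *rank* of this density, meaning the trace of its support, equals the multiplicity of the tuple. In particular $0\le m(\varphi)\le1$.

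Let $P$ be the projection onto $\xi$, let $\mathbf X^\circ$ be the compression of $\mathbf X$ to $\xi^\perp$, and put $\xi_j=(1-P)X_j\xi$. The vectors $\xi_j$ generate $\xi^\perp$ under $\mathbf X^\circ$. Inserting $P+(1-P)$ between the letters of a moment gives the operator model for the Boolean cumulants (compare [Ans09, Appendix]):
$$\eta_\varphi[x_j]=\varphi[x_j],\qquad\eta_\varphi[x_i\,p(\mathbf x)\,x_j]=\langle p(\mathbf X^\circ)\xi_j,\xi_i\rangle. \tag{12}$$

If $\varphi$ is faithful on polynomials, orthonormalize the monomials in the degree-lexicographic order. The $X_j$ become block tridiagonal, and their blocks are the Jacobi coefficients of $\varphi$. The *$n$-th tail* is the compression of $\mathbf X$ to the orthogonal complement of the polynomials of degree less than $n$. For states with monic orthogonal polynomials, it corresponds to deleting $n$ levels of the continued fraction in [Ans09].

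**Corollary 2.** *Let $\varphi$ be a tempered state.*

*(a) The absolutely continuous part of the $d\times d$ matrix of functionals $p\mapsto\eta_\varphi[x_ipx_j]$ has a density of rank at least $d-1+m(\varphi)$.*

*(b) The Boolean convolution powers satisfy $m(\varphi^{\uplus t})\ge m(\varphi)$ for all $t>0$, with equality for all but countably many $t$.*

*Assume in addition that $\varphi$ is faithful on polynomials.*

*(c) The multiplicity of the $n$-th tail lies between $d^n-1+m(\varphi)$ and $d^n$.*

*(d) Let $\psi$ be a state, faithful on polynomials, whose Jacobi coefficients differ from those of $\varphi$ by matrices with summable trace norms. Then $m(\psi)\ge m(\varphi)$, with equality if $\psi$ is tempered.*

*Proof.* Part (a) follows from (12) and Corollary 1(b).

For (b), formula (12) shows that the GNS tuple of $\varphi^{\uplus t}$ is obtained by multiplying $PX_jP$ by $t$, and the two off-diagonal corners by $\sqrt t$. This is a finite rank perturbation of $\mathbf X$. It is similar to $\mathbf X+(t-1)P\mathbf X$. Apply Theorem 2 and Proposition 2.

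For (c), the tail acts on a subspace of codimension $(d^n-1)/(d-1)$, and is generated by the $d^n$ orthonormal polynomials of degree $n$. Apply Corollary 1(b). Part (d) is a case of Corollary 1(a). ∎

**5.2. Examples.** Let $\mathbf x=\mathbf S$ be the semicircular system on the full Fock space $\mathcal F$, with vacuum vector $\Omega$ and vacuum projection $P$.

**Example 1** (Temperedness is needed). Sorting words by their last letter shows that $\mathbf S^\circ\cong\mathbf S^{\oplus d}$. So $0\oplus\mathbf S^{\oplus d}$ is a finite rank perturbation of $\mathbf S$, with multiplicity $d$ and deficiency $d-1$. Hence the last term in Theorem 2(b) cannot be omitted. Reversing the perturbation shows that Corollary 1(a) fails if $\mathbf X$ is not tempered.

**Example 2** (Singular states). Let $\mathcal K$ be the closed span of the words which do not end in the letter $1$, including the empty word. Splitting off the final block of $1$'s gives $\mathcal F=\mathcal K\otimes L^2(\sigma)$, where $\sigma$ is the semicircle law. In this decomposition
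$$S_1=A_1\otimes1+P\otimes s,\qquad S_j=A_j\otimes1\quad(j\ge2),$$
where $s$ is the coordinate function and $A_1\Omega=0$.

So $\mathbf S$ is the direct integral of the tuples $\mathbf A^\lambda=(A_1+\lambda P,A_2,\dots,A_d)$. By norm continuity, $\mathbf A^\lambda$ is tempered for every $\lambda\in[-2,2]$. It is singular, because the cyclic vector $\Omega$ is an eigenvector of its first entry, while $S_1$ has no eigenvectors. Its compression to $\Omega^\perp$ is $\mathbf S^{\oplus(d-1)}$. Thus the bound in Corollary 2(a) is attained.

For $d=2$, let $\varphi_1$ be the vacuum state of $\mathbf A^0$, and let $\varphi_2$ be the same state with the variables interchanged. By (12), their Boolean cumulants add up to those of $\mathbf S$. The semicircular law in two variables is therefore the Boolean convolution of two singular tempered states.

**Example 3** (The trace class is needed). Let $p>1$. By Kuroda's theorem [Kur58], $s$ differs from a diagonal operator by an element of the Schatten $p$-class. The usual construction produces a block diagonal compression of $s$, so the eigenvalues $\lambda_n$ lie in $[-2,2]$. The singular tempered tuple $\bigoplus_n\mathbf A^{\lambda_n}$ then differs from $\mathbf S$ by Schatten $p$-class operators. So (1) fails for every $p>1$.

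**Remark 3.** We have not determined whether $m$ is a complete invariant of tempered tuples modulo the trace class. Nor do we know whether Theorem 2 holds for every self-adjoint tuple with finite free Fisher information.
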